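# Two-Stage Importance Sampling With a Vanishing Floor on the Mixture Proportions

Claude

*Autonomous unpublished manuscript*

Two-stage importance sampling estimates mixture proportions from a pilot sample and keeps each proportion above a fixed floor. We ask how far this protection can be withdrawn as the budget $n$ grows. The proposals are fixed and linearly independent, and the importance weights have finite variance under their equal mixture. With order $n^{1/2}$ draws from each proposal, Owen and Zhou's regression estimator and Tan's likelihood estimator attain the smallest asymptotic variance over the whole simplex, even if some control variates have infinite variance at the optimum. With two proposals, order $n^{1/3}$ suffices for regression and order $n^{2/5}$ for likelihood. These results hold for estimators computed from the second-stage sample. If the optimal proportions are unique and exclude at most one proposal, they also hold with the pilot reused, and the pilot can then replace the floor. All three orders are sharp. If pilot and floor together fall below order $n^{1/2}$ (three or more proposals) or $n^{1/3}$ (two proposals), there are proposals for which no estimator based on the two-stage sample is root-$n$ consistent for every target. Below $n^{2/5}$, the likelihood estimator can fail in the same way, so the two estimators are no longer asymptotically equivalent.

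KEY WORDS: Control variates; Defensive sampling; Empirical likelihood; Pilot samples.

## 1. INTRODUCTION

Importance sampling (IS) estimates an integral $Z=\int\pi$, or an expectation $\mu=\int h\pi/\int\pi$, using draws from a proposal density. When no single proposal is adequate, one can sample from several densities $q_1,\dots,q_p$ and weight by their mixture (Hesterberg 1995). Owen and Zhou (2000) used the proposals as control variates in a regression. Tan (2004) derived a likelihood estimator with the same asymptotic variance.

Li, Tan, and Chen (2013) chose the mixture proportions by minimizing a pilot estimate of this variance. They required every proportion to be at least a constant $\delta$, which we call the floor, and suggested $\delta=0.001$ from experience. Their estimators attain the smallest variance that the floor permits. He and Owen (2014) also imposed a floor, and bounded its cost. The constraint is often active: the optimum lies on it in four of the eight settings in Table 3 of Li, Tan, and Chen.

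This raises a question. How many draws must be reserved for a proposal that the optimal mixture does not use?

A fixed floor keeps all control variates bounded. As the floor vanishes, their variances may diverge, and the usual expansions no longer apply. Related work does not settle the matter. For disjoint strata, any diverging number of forced draws is enough (Étoré and Jourdain 2010). Delyon and Portier (2021) gave sufficient conditions for a vanishing defensive weight with kernel proposals, and Aeckerle-Willems, Klebanov, and Weissmann (2026) bounded the error of defensive mixtures with estimated proposals. Neither analysis concerns fitted control variates. Portier and Segers (2019) let the control variates change with $n$, under a leverage condition that can fail here. Carpentier and Munos (2012) obtained a cube-root rate for a different quantity, the worst-case allocation regret over disjoint strata.

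In this article, we determine the order of protection that guarantees efficiency for every fixed problem:

| Estimator | $p=2$ | $p\ge3$ |
|---|---|---|
| Regression | $n^{1/3}$ | $n^{1/2}$ |
| Likelihood | $n^{2/5}$ | $n^{1/2}$ |

Theorem 1 proves that these orders suffice under a second-moment condition. When the pilot is reused, it also assumes that the optimal proportions are unique and have at most one zero. Theorems 2 and 3 show that smaller orders do not suffice when the pilot draws are counted as part of the protection. The lower bounds in the first row apply to every estimator based on the two-stage sample, even one that knows the proposals completely.

Section 2 reviews the estimators. Section 3 states the procedure and the main results. Section 4 treats ratio estimators, Section 5 gives two examples, and Section 6 summarizes. Proofs are in the Appendices.

## 2. REVIEW OF THE ESTIMATORS

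Write $q=(q_1,\dots,q_p)^T$ with $p\ge2$, and let $E_k$ be expectation under $q_k$. Let $\mathcal S$ be the closed probability simplex, $q_\alpha=\alpha^Tq$, and $\bar q=p^{-1}\sum_kq_k$. We use the conventions $0/0=0$ and $c/0=\infty$ for $c>0$.

Suppose a sample of size $n$ contains $N_k\ge1$ independent draws from $q_k$. Put $\alpha=N/n$ and $\phi=q/q_\alpha$, and let $P_n$ denote the sample average.

### 2.1 Importance Sampling With Control Variates

The regression estimator is
$$
\widehat Z_{\rm Reg}=\mathbf 1^T\widehat\beta,\qquad \widehat\beta=\arg\min_{\beta\in\mathbb R^p}P_n(\pi/q_\alpha-\beta^T\phi)^2 .
$$
It equals the intercept in the regression of $\pi/q_\alpha$ on $(q_k-q_1)/q_\alpha$, $k\geq2$.

### 2.2 Likelihood Approach

Let $\widehat\theta$ maximize $P_n\log(\theta^Tq)$ over real vectors with $\mathbf 1^T\theta=1$ and $\theta^Tq>0$ at all sample points. The likelihood estimator is
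$$
\widehat Z_{\rm MLE}=P_n\{\pi/(\widehat\theta^Tq)\}.
$$

Both estimators are linear in $\pi$ and exact on the span of the proposals. They are defined arbitrarily when the optimizers do not exist. For fixed interior $\alpha$, both have asymptotic variance
$$
\sigma^2(\alpha)=\inf_\beta M(\alpha,\beta),\qquad M(\alpha,\beta)=\int\frac{(\pi-\beta^Tq)^2}{q_\alpha}.
$$
We use this formula on all of $\mathcal S$ and put $\sigma_*^2=\inf_{\mathcal S}\sigma^2(\alpha)$.

## 3. TWO-STAGE PROCEDURE

### 3.1 The Algorithm

Fix an interior point $\gamma\in\mathcal S$. The procedure is that of Li, Tan, and Chen, with a floor $\delta_n\ge0$ that depends on the budget. Sample sizes are rounded to adjacent integers.

1. First stage: Take $n_0\gamma_k$ draws from each $q_k$. Let $\widehat\alpha$ be a measurable minimizer of
$$
\widehat\sigma^2(\alpha)=\inf_{\mathbf 1^T\beta=0}\frac1{n_0}\sum_{i=1}^{n_0}\frac{\{\pi(x_i)-\beta^Tq(x_i)\}^2}{q_\alpha(x_i)q_\gamma(x_i)}
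$$
over $\{\alpha\in\mathcal S:\min_k\alpha_k\ge\delta_n\}$.
2. Second stage: Take $(n-n_0)\widehat\alpha_k$ draws from each $q_k$, and compute $\widehat Z_{\rm Reg}$ or $\widehat Z_{\rm MLE}$.

The *pooled* estimators use all $n$ draws, as in Li, Tan, and Chen. The *unpooled* estimators use only the second stage, as in He and Owen. Define the *protection* by
$$
m_n=n_0+n\delta_n\quad\text{(pooled)},\qquad m_n=n\delta_n\quad\text{(unpooled)}.
$$
Up to a constant factor, this is the number of draws guaranteed to each proposal.

### 3.2 Theoretical Properties

We use the following conditions.

(C1) The probability densities $q_1,\dots,q_p$ are linearly independent.

(C2) The real function $\pi$ satisfies $\int\pi^2/\bar q<\infty$.

(C3) $n_0\to\infty$, $n_0=o(n)$, and $\delta_n\to0$.

(C4) The minimizer of $\sigma^2$ on $\mathcal S$ is unique and has at most one zero coordinate.

Condition (C4) is needed only for pooled estimators. For $p=2$ it is just uniqueness. Call an estimator *efficient* if
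$$
\sqrt n(\widehat Z-Z)\xrightarrow{\mathcal L}N(0,\sigma_*^2).
$$

#### 3.2.1 Sufficient Protection

The first result describes the optimum, in the manner of the equivalence theorem of Kiefer and Wolfowitz (1960). It shows that the optimal residual is square integrable even under proposals that receive no draws.

**Proposition 1.** Under (C1) and (C2), $\sigma^2$ is lower semicontinuous, $M$ attains its minimum $\sigma_*^2$, and $\sigma_*^2$ is also the infimum over interior $\alpha$. There is a function $f$ such that
$$
E_kf=0,\qquad E_kf^2\le\sigma_*^2,\qquad k=1,\dots,p, \tag{1}
$$
and every minimizer $(\alpha^*,\beta^*)$ of $M$ satisfies
$$
\pi=\beta^{*T}q+fq_{\alpha^*},\qquad \sum_k\alpha_k^*E_kf^2=\sigma_*^2. \tag{2}
$$

For the sample used by an estimator, put
$$
m=\min_kN_k,\qquad \chi^2=\sum_k(\alpha_k-\alpha_k^*)^2/\alpha_k .
$$

**Proposition 2.** Assume (C1) and (C2). Suppose that either

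(a) the $N_k$ are nonrandom, $m\to\infty$, and $\alpha$ converges to a minimizer $\alpha^*$ of $\sigma^2$; or

(b) the sample is the pooled two-stage sample, and (C3) and (C4) hold.

Then $\chi\to0$ in probability, $\sqrt nP_nf\xrightarrow{\mathcal L}N(0,\sigma_*^2)$, and
$$
\begin{aligned}
\widehat Z_{\rm Reg}-Z&=P_nf+o_P(n^{-1/2}+m^{-3/2}+\chi/m),\\
\widehat Z_{\rm MLE}-Z&=P_nf+o_P(n^{-1/2}+n^{1/2}m^{-5/2})+O_P(m^{-3/2}+\chi/m).
\end{aligned}
$$

Let $\kappa=1/2$ for $p\ge3$. For $p=2$, let $\kappa=1/3$ for regression and $\kappa=2/5$ for likelihood.

**Theorem 1.** Assume (C1)–(C3), and also (C4) if the estimator is pooled. If $\liminf m_n/n^\kappa>0$, the estimator is efficient.

*Remark 1.* Li, Tan, and Chen recommended a pilot of size at least $\sqrt n$ on the basis of a second-order calculation. Under (C4), such a pilot makes the floor unnecessary for first-order efficiency: one may take $\delta_n=0$.

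*Remark 2.* The exponents can be read informally as follows. A proposal sampled $m$ times may leave a region of mass $1/m$ unseen, so its control variate is off center by $1/m$. This error is multiplied by the error in the fitted coefficient. With two proposals, (1) limits the latter to order $m^{-1/2}$. With three, the coefficient also inherits the error $\chi$ in the proportions, which may vanish arbitrarily slowly. The likelihood estimator has the extra term $n^{1/2}m^{-5/2}$ because it can assign the missing mass to a single observation.

#### 3.2.2 Necessary Protection

In the next theorem, an estimator is any measurable, possibly randomized, function of the draws from both stages and the values of $\pi$ at those draws. It may use complete knowledge of the proposals.

**Theorem 2.** Let $\kappa=1/3$ if $p=2$ and $\kappa=1/2$ if $p\ge3$. Suppose that (C3) holds and
$$
\liminf_n(n_0+n\delta_n)/n^\kappa=0. \tag{3}
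$$
Then there are proposals satisfying (C1) with the following property. For every estimator $\widehat Z$, there is a fixed target $\pi\ge0$ satisfying (C2) and (C4) such that
$$
\limsup_n\Pr(\sqrt n|\widehat Z-Z|>L)\ge1/2\quad\text{for every }L<\infty. \tag{4}
$$

**Theorem 3.** Let $p=2$. Suppose that (C3) holds, and that (3) holds with $\kappa=2/5$. Then there are proposals and a fixed target $\pi\ge0$, satisfying (C1), (C2), and (C4), for which both the pooled and unpooled likelihood estimators satisfy (4).

**Corollary 1.** Assume (C3), and let $\kappa$ be as in Theorem 1. A pooled estimator is efficient for every problem satisfying (C1), (C2), and (C4) if and only if
$$
\liminf_n(n_0+n\delta_n)/n^\kappa>0 .
$$
If $n_0=O(n\delta_n)$, an unpooled estimator is efficient for every problem satisfying (C1) and (C2) if and only if $\liminf n\delta_n/n^\kappa>0$.

*Remark 3.* Take $p=2$, $\delta_n=0$, and $n_0\asymp n^{3/8}$. Pooled regression is then efficient for every problem in Corollary 1. For one of these problems, the likelihood estimator computed from the same draws is not even root-$n$ consistent. The mechanism is related to the instability of empirical likelihood under misspecification (Schennach 2007). Here the model is correct, and the unseen mass plays the role of misspecification.

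*Remark 4.* The counterexamples are built for the given sequences $n_0$ and $\delta_n$, and their likelihood ratios have mass on widely separated scales. Particular problems may need much less protection. If $\int q_k^2/q_{\alpha^*}<\infty$ for all $k$, then $m\to\infty$ suffices in Proposition 2 for both estimators to be efficient.

## 4. EXTENSION TO RATIO ESTIMATORS

Let $\pi\ge0$, $Z>0$, and $\mu=\int h\pi/Z$. In the first stage, replace $\pi$ in the criterion by $(h-\widehat\mu_0)\pi$, where $\widehat\mu_0$ is the ordinary ratio IS estimate from the pilot. In the second stage, use
$$
\widehat\mu=\widehat Z[h\pi]/\widehat Z[\pi],
$$
with the same method in numerator and denominator. In this section, $\sigma_*^2$ and (C4) refer to the integrand $(h-\mu)\pi$.

**Theorem 4.** Assume the conditions of Theorem 1, with (C2) holding for both $\pi$ and $h\pi$. Then
$$
\sqrt n(\widehat\mu-\mu)\xrightarrow{\mathcal L}N(0,\sigma_*^2/Z^2).
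$$

The denominator needs no extra protection, although its variance may be infinite at the optimal proportions.

## 5. EXAMPLES

*Example 1.* In setting (A1) of Li, Tan, and Chen, the target is normal, $q_1$ is a product of Cauchy densities, and $q_2$ is a wider normal density. The constrained optimum puts $q_1$ on the floor, and $\int q_1^2/q_2=\infty$.

Conditions (C1) and (C2) hold. For (C4), two distinct minimizers in (2) would put $f(q_1-q_2)$ in the span of $q_1-q_2$, since its integral is zero. This would force $f=0$, and hence put $\pi$ in the span of the proposals, which is false. Theorem 1 therefore applies without a floor once $n_0$ is at least of order $n^{1/3}$ for regression, or $n^{2/5}$ for likelihood.

*Example 2.* The following calculation shows the source of the cube root. On four cells, take
$$
q_1=(\tfrac13,\tfrac13,\tfrac13,0+),\qquad q_2=(0,1-\tau,0,\tau),\qquad \pi=(\tfrac13,\tfrac53-\tau,1,(1+d)\tau),
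$$
where $0+$ denotes a positive mass tending to zero. Give $q_2$ the coefficient $1+d$, and adjust the last entry of $\pi$ by a vanishing amount so that the centered residual $f$ has $E_2f=0$. In the limit,
$$
E_1f^2\ge\tfrac23,\qquad E_2f^2=4d^2(1-\tau)^3/\tau .
$$
Sampling only from $q_1$ is thus optimal for all $|d|\le(\tau/6)^{1/2}$. Over this range, $Z$ varies by order $\tau^{3/2}$, while the data are unchanged unless the last cell is sampled. With $\tau$ of order $1/m$, the ambiguity is of order $m^{-3/2}$.

## 6. SUMMARY

The floor in two-stage IS can tend to zero, and both standard estimators then attain the optimum over the whole simplex, provided that the protection has the order given in Theorem 1. These orders are sharp under the conditions of Corollary 1. They change between two and three proposals, and for two proposals they distinguish regression from likelihood.

One case remains open. When the optimum is not unique or excludes several proposals, we have proved sufficiency only for the unpooled estimators.

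## APPENDIX A. PROOF OF THE POSITIVE RESULTS

*Proof of Proposition 1.* Cauchy–Schwarz gives $\int|\pi-\beta^Tq|\le M(\alpha,\beta)^{1/2}$. By (C1), the sublevel sets of $M$ are bounded, and by Fatou's lemma they are closed. This proves attainment and lower semicontinuity. The claim about interior points follows from
$$
q_{(1-\eta)\alpha+\eta\gamma}\ge(1-\eta)q_\alpha. \tag{A.1}
$$

For $0<\eta<1/p$, minimize $M$ subject to $\min_k\alpha_k\ge\eta$. Let $M_\eta$ be the minimum, and put $f_\eta=(\pi-\beta^Tq)/q_\alpha$ at a minimizer. Differentiation in $\beta$ gives $E_kf_\eta=0$, and hence $\int\pi f_\eta=M_\eta$. Differentiation in $\alpha$ shows that $E_kf_\eta^2=\max_lE_lf_\eta^2$ whenever $\alpha_k>\eta$. Since $M_\eta=\sum_k\alpha_kE_kf_\eta^2$,
$$
\max_kE_kf_\eta^2\le M_\eta/(1-p\eta).
$$

As $\eta\to0$, we have $M_\eta\to\sigma_*^2$, and a subsequence of $f_\eta$ converges weakly in $L^2(\bar q)$. The limit $f$ satisfies (1) and $\int\pi f=\sigma_*^2$. Whenever $M(\alpha,\beta)<\infty$, expanding the square gives
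$$
M(\alpha,\beta)=\int\frac{(\pi-\beta^Tq-fq_\alpha)^2}{q_\alpha}+2\int\pi f-\sum_k\alpha_kE_kf^2. \tag{A.2}
$$
At a minimizer, this forces (2). □

**Lemma 1.** Under (C1)–(C3), the distance from $\widehat\alpha$ to the set of minimizers of $\sigma^2$ tends to zero in probability.

*Proof.* With probability tending to one, the pilot vectors $q(x_i)$ span $\mathbb R^p$, so $\widehat\alpha$ exists by the compactness argument above. At each interior $\alpha$, the law of large numbers gives
$$
\widehat\sigma^2(\alpha)\xrightarrow{P}\min_{\mathbf 1^T\beta=0}M(\alpha,\beta)=\sigma^2(\alpha)+Z^2 .
$$
The criterion is convex, being a partial minimum of a jointly convex function. Pointwise convergence in probability of convex functions is uniform on compact subsets of the interior (Andersen and Gill 1982).

Put $\alpha'=(1-\eta)\widehat\alpha+\eta\gamma$. By (A.1) and the optimality of $\widehat\alpha$,
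$$
\sigma^2(\alpha')+Z^2\le(\sigma_*^2+Z^2)/(1-\eta)+o_P(1).
$$
Since $\eta$ is arbitrary, lower semicontinuity and compactness give the result. □

From here through the proof of Proposition 2, we work in setting (a) or (b) of that proposition. Write
$$
P\psi=\int\psi q_\alpha,\qquad D=\mathbf 1-P_n\phi,\qquad \|v\|_n^2=P_n(v^T\phi)^2,
$$
and let $|\cdot|$ be the Euclidean norm. We repeatedly use
$$
P\phi=\mathbf 1,\qquad \alpha^T\phi=1,\qquad |\phi|\le n/m .
$$
Since $\alpha\to\alpha^*$, we have $\chi\to0$ and $q_{\alpha^*}\le2q_\alpha$ with probability tending to one.

In setting (b), $\alpha$ depends on the pilot. Relabel so that $\alpha_k^*>0$ for $k<p$. With $a=n_0\gamma_p/(2n)$, define the blocks
$$
\mathcal B_l=\{\alpha\in\mathcal S:\ \alpha_k\ge\alpha_k^*/2\ (k<p),\ \ 2^la\le\alpha_p<2^{l+1}a\},\qquad l\ge0.
$$
With probability tending to one, $\alpha$ belongs to one of them.

**Lemma 2.** Let $\psi=H/q_\alpha^j$ with $j\in\{0,1,2\}$. The function $H$ is nonrandom, but may depend on $n$ and, in setting (b), on the block. Then
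$$
(P_n-P)\psi=O_P\{(P\psi^2/n)^{1/2}\},\qquad P_n|\psi|=O_P(P|\psi|).
$$

*Proof.* In setting (a), these are Chebyshev's and Markov's inequalities. The same inequalities, conditional on the pilot, handle the second-stage sums in setting (b).

It remains to treat the pilot sums. On $\mathcal B_l$, all the densities $q_\alpha$ agree up to constant factors, and $n_0\bar q\le C2^{-l}nq_\alpha$. Let $\psi_l$ correspond to a fixed member of the block. The functions $\psi$ are Lipschitz in $(\log\alpha_1,\dots,\log\alpha_p)$, which ranges over a set of bounded diameter. Their envelope and Lipschitz function are at most $C|\psi_l|$.

For such a class, the expected supremum of a centered sum of $r$ iid terms is at most $C(rE\psi_l^2)^{1/2}$ (van der Vaart 2000, Example 19.7 and Corollary 19.35). Apply this to each proposal's pilot draws. It gives
$$
E\sup_{\alpha\in\mathcal B_l}\frac{|\text{centered pilot sum of }\psi|}{(nP\psi^2)^{1/2}}\le C2^{-l/2}.
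$$
The envelope alone gives
$$
E\sup_{\alpha\in\mathcal B_l}\frac{\text{pilot sum of }|\psi|}{nP|\psi|}\le C2^{-l}.
$$
Both bounds are summable in $l$. □

Part (iii) of the next lemma is an inequality of empirical Bernstein type (compare Maurer and Pontil 2009).

**Lemma 3.** The following hold, uniformly in $v\in\mathbb R^p$.

(i) For fixed $H\in L^2(\bar q)$,
$$
P_nH\phi-\int Hq=O_P(m^{-1/2}),\qquad P_nH^2|\phi|=O_P(1),\qquad \max_i(H^2|\phi|)(x_i)=o_P(n).
$$

(ii) With probability tending to one, $|v|\le CP_n|v^T\phi|\le C\|v\|_n$.

(iii) $|v^TD|\le O_P(1)\{n^{-1/2}\|v\|_n+|v|/m\}$.

(iv) $|v^TD|\le\{O_P(n^{-1/2})+o_P(m^{-1})\}\|v\|_n$.

*Proof.* (i) The first two claims follow from Lemma 2 and $P(H\phi_k)^2\le E_kH^2/\alpha_k$. For the third, take nonrandom $c_n\to\infty$ with $c_n/m\to0$. The maximum is at most
$$
c_nn/m+nP_n[H^2|\phi|1\{H^2>c_n\}]=o_P(n).
$$

(ii) Apply (i) to the functions $H_k=q_k/(p\bar q)$, which lie in $[0,1]$. The matrix with columns $P_nH_k\phi$ converges to the nonsingular matrix $\int qq^T/(p\bar q)$. Also $|v^TP_nH_k\phi|\le P_n|v^T\phi|$. These two facts give (ii).

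(iii) Put $G=P\phi\phi^T$, $\widehat G=P_n\phi\phi^T$, and $\|v\|_G^2=v^TGv$. Let $G_0=G$ in setting (a). In setting (b), let $G_0$ be $G$ evaluated at a fixed member of the block. Then $G_0$ and $G$ agree up to constant factors, so $P\phi^TG_0^{-1}\phi=O(1)$.

Lemma 2, applied to the entries of $G_0^{-1/2}\phi$ and $G_0^{-1/2}\phi\phi^T$, yields
$$
|G_0^{-1/2}D|=O_P(n^{-1/2}),\qquad \|G_0^{-1/2}(\widehat G-G)\|=O_P(\sqrt n/m).
$$
The second bound gives $\|v\|_G^2\le\|v\|_n^2+O_P(\sqrt n/m)\|v\|_G|v|$, and hence
$$
\|v\|_G\le\|v\|_n+O_P(\sqrt n/m)|v| .
$$
The first gives $|v^TD|\le O_P(n^{-1/2})\|v\|_G$. Together they prove (iii).

(iv) Consider the subspace $V=\{v:\int(v^Tq)^2/q_{\alpha^*}<\infty\}$. By Lemma 2, uniformly over $v\in V$,
$$
\|v\|_n=O_P(1)|v|,\qquad |v^TD|=O_P(n^{-1/2})|v|. \tag{A.3}
$$

Let $u\perp V$. In $L^2(q_{\alpha^*})\times\mathbb R^p$, any pair $(J,v)$ orthogonal to all $(H,\int Hq)$ with $H$ bounded satisfies $v^Tq=-Jq_{\alpha^*}$, and so has $v\in V$. Therefore $(0,u)$ lies in the closure of the pairs $(H,\int Hq)$.

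Given $\eta>0$, choose bounded $H$ with $\int H^2q_{\alpha^*}<\eta^2$ and $|\int Hq-u|<\eta$. With probability tending to one, for all $v$,
$$
|u^Tv|\le|P_n(Hv^T\phi)|+2\eta|v|\le2\eta(\|v\|_n+|v|).
$$
By (ii), the component $v_\perp$ of $v$ orthogonal to $V$ therefore satisfies $|v_\perp|=o_P(1)\|v\|_n$. By (ii) and (A.3), also $\|v_\perp\|_n=O_P(1)\|v\|_n$. Apply (iii) to $v_\perp$ and (A.3) to $v-v_\perp$. □

*Proof of Proposition 2.* By (1) and (2), $Z=\mathbf 1^T\beta^*$. Since both estimators are exact on the span, their error is their value on the integrand $fq_{\alpha^*}$. Put
$$
e=fq_{\alpha^*}/q_\alpha,\qquad\text{so that}\qquad e-f=f(\alpha^*-\alpha)^T\phi,\qquad |e-f|\le|f| .
$$
Lemma 2 and (1) give $P_nf\phi_k=O_P(N_k^{-1/2})$. Cauchy–Schwarz gives
$$
(e-f)^2\le f^2\sum_k(\alpha_k-\alpha_k^*)^2\phi_k/\alpha_k .
$$
It follows that
$$
P_n(e-f)=O_P(\chi n^{-1/2}),\qquad P_n(e-f)^2=O_P(\chi^2). \tag{A.4}
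$$
The limit law of $\sqrt nP_nf$ follows from the central limit theorem within each proposal and (2). In setting (b), we apply it conditionally on the pilot, whose own contribution is $O_P(\sqrt{n_0/n})$.

*Regression.* Let $b$ be the least squares coefficient of $e$ on $\phi$. Since $\alpha^T\phi=1$, the residuals sum to zero, so
$$
\widehat Z_{\rm Reg}-Z=\mathbf 1^Tb=P_ne+b^TD. \tag{A.5}
$$
The normal equations give
$$
\|b\|_n^2=P_n(e\,b^T\phi)\le|b||P_nf\phi|+\|b\|_n\{P_n(e-f)^2\}^{1/2}.
$$
Thus $\|b\|_n=O_P(m^{-1/2}+\chi)$ by Lemma 3(ii) and (A.4). Lemma 3(iv) now gives the first expansion.

*Likelihood.* We first check existence. If $\mathbf 1^Tv=0$ and $v^T\phi\ge0$ on the sample, then $P_n|v^T\phi|=-v^TD=o_P(1)|v|$. By Lemma 3(ii), this forces $v=0$ with probability tending to one. The domain of the likelihood is then bounded, and a unique maximizer exists.

Put $v=\widehat\theta-\alpha$, $t=v^T\phi$, and $w=(1+t)^{-1}>0$. The score equation is $P_nw\phi=\mathbf 1$. As in the usual analysis of empirical likelihood (Owen 1990), it gives
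$$
Q:=P_nt^2w=P_nt=-v^TD .
$$
By Cauchy–Schwarz, $(P_n|t|)^2\le Q(1+Q)$. Also $Q\le|v||D|=o_P(1)|v|$. Lemma 3(ii) therefore yields $|v|^2=O_P(1)Q$.

Next, $\|v\|_n^2\le Q(1+|v|n/m)$. Substituting this in Lemma 3(iii) gives $Q\le O_P(1)(n^{-1}+|v|/m)$. With $\epsilon=n^{-1/2}+m^{-1}$, we conclude that
$$
Q=O_P(\epsilon^2),\qquad |v|=O_P(\epsilon). \tag{A.6}
$$

Since $w=1-t+t^2w$,
$$
\widehat Z_{\rm MLE}-Z=P_ne-v^TP_nf\phi-P_n(e-f)t+P_net^2w .
$$
The second term is $O_P(\epsilon m^{-1/2})$. We split the last two terms according to the size of $t$.

Where $|t|\le1/2$, we have $t^2\le\frac32t^2w$ and $t^2w\le|t|\le|v||\phi|$. By Cauchy–Schwarz, the contribution of these points is at most
$$
O_P(\chi)\sqrt Q+2\sqrt Q\,\{|v|P_nf^2|\phi|\}^{1/2}=O_P(\epsilon\chi+\epsilon^{3/2}).
$$

Where $|t|>1/2$, we have $|t|\le3t^2w$ and $f^2\le2|v|f^2|\phi|$. By Lemma 3(i), these points contribute at most
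$$
5Q\{2|v|\max_i(f^2|\phi|)(x_i)\}^{1/2}=o_P(n^{1/2}\epsilon^{5/2}).
$$
Collecting terms proves the second expansion. □

Under the condition of Remark 4, $D=O_P(n^{-1/2})$. Then $b^TD=o_P(n^{-1/2})$ in (A.5), and (A.6) holds with $\epsilon=n^{-1/2}$. This proves that remark.

*Proof of Theorem 1.* For pooled estimators, use setting (b). For unpooled estimators, condition on the pilot. By Lemma 1 and a subsequence argument, it suffices to treat nonrandom designs converging to a minimizer, which is setting (a). Their sample size is $n-n_0\sim n$. In both cases $m\ge cm_n$ for large $n$.

If $m\ge c\sqrt n$, all remainders in Proposition 2 are $o_P(n^{-1/2})$, because $\chi\to0$.

Now let $p=2$. If $\alpha^*$ is interior, then $m$ is of order $n$. Otherwise $\chi^2\le2m/n$ eventually, so $\chi/m=o_P(n^{-1/2})$. The other remainders are $o_P(n^{-1/2})$ when $m\ge cn^{1/3}$ for regression, and when $m\ge cn^{2/5}$ for likelihood. □

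*Proof of Theorem 4.* The pilot criterion is convex and converges at interior points to $\sigma^2$ for the integrand $(h-\mu)\pi$. Hence Lemma 1 and Theorem 1 apply to this integrand. By linearity,
$$
\widehat\mu-\mu=\widehat Z[(h-\mu)\pi]/\widehat Z[\pi],
$$
so it remains to show that $\widehat Z[\pi]\to Z$ in probability.

Put $y=\pi/q_\alpha$. Lemma 3(i), with $H=\pi/\bar q$, gives
$$
P_ny\xrightarrow{P}Z,\qquad P_ny^2=O_P(n/m),\qquad \max_i|y(x_i)|=o_P(n/\sqrt m).
$$
For regression, $\|\widehat\beta\|_n^2\le P_ny^2$. By Lemma 3(iv),
$$
\widehat Z_{\rm Reg}[\pi]-P_ny=\widehat\beta^TD=O_P(m^{-1/2})+o_P(n^{1/2}m^{-3/2}).
$$
For likelihood, splitting at $|t|=1/2$ and using (A.6) gives
$$
\widehat Z_{\rm MLE}[\pi]-P_ny=-P_nytw=O_P(\epsilon\sqrt{n/m})+o_P(\epsilon^2n/\sqrt m).
$$
Each expression tends to zero under the corresponding assumption on $m_n$. □

## APPENDIX B. PROOF OF THE NEGATIVE RESULTS

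We hide mass in unsampled cells, as in Bahadur and Savage (1956), and combine infinitely many scales in one problem, as in Devroye (1982). The main task is to do this while the pilot continues to put the last proposal on the floor.

All spaces are countable, with a weight $\nu(x)>0$ on each cell. Replacing each cell by an interval of length $\nu(x)$ gives step densities on the line.

### B.1 Strict Problems

Consider a finite problem with $\pi\ge0$ that satisfies (C1). Suppose that the supports $\mathcal X_1,\dots,\mathcal X_{p-1}$ of $q_1,\dots,q_{p-1}$ partition the space. Suppose also that each $\mathcal X_k$ contains two *anchor cells*, on which $q_p=0$ and $\pi/q_k$ takes different values.

For real $b$, define on $\mathcal X_k$
$$
z_b=(\pi-bq_p)/q_k,\qquad g_b=\{z_b-\mu_k(b)\}/s_k(b),
$$
where $\mu_k(b)$ and $s_k(b)$ are the mean and standard deviation of $z_b$ under $q_k$. The anchor cells ensure that $s_k(b)>0$. Call the problem *strict* if, for some $b>0$,
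$$
E_pg_b=0,\qquad E_pg_b^2<1,\qquad\text{and, if }p\ge3,\quad E_p[g_b1_{\mathcal X_1}]\ne0. \tag{B.1}
$$

Strict problems exist. Give each $\mathcal X_k$ three cells of $q_k$-mass $1/3$, and take $b=1$. For $p=2$, let $z_b=(1,2,3)$ and put all the mass of $q_2$ on the middle cell. For $p\ge3$, let $z_b$ equal $(1,2.1,3)$ on $\mathcal X_1$, $(1,1.9,3)$ on $\mathcal X_2$, and $(1,2,3)$ on the remaining supports. Split the mass of $q_p$ equally between the middle cells of $\mathcal X_1$ and $\mathcal X_2$.

Any problem with such anchor cells, finite or not, satisfies (C4) under (C1) and (C2). Indeed, by (2), $\pi/q_k=\beta_k^*+\alpha_k^*f$ on the two anchor cells of $\mathcal X_k$. This determines $\alpha_k^*$ and shows that it is positive for $k<p$.

**Lemma 4.** For a fixed strict problem, (C3) implies $\Pr(\widehat\alpha_p=\delta_n)\to1$.

*Proof.* Put $S=\sum_{k<p}s_k(b)$ and $f=Sg_b$. Let $\alpha_k^*=s_k(b)/S$ for $k<p$ and $\alpha_p^*=0$. Then
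$$
\pi=\sum_{k<p}\mu_k(b)q_k+bq_p+fq_{\alpha^*}.
$$
Moreover, $E_kf=0$ for all $k$, $E_kf^2=S^2$ for $k<p$, and $E_pf^2<S^2$. Identity (A.2) shows that $\alpha^*$ is the minimizer. By Lemma 1, $\widehat\alpha\to\alpha^*$ in probability.

Because $q_{\alpha^*}>0$ on the finite space, the pilot criterion is a smooth function of $\alpha$ and the cell frequencies near their limits. At those limits, its derivative in $\alpha_k$ is $-E_k(f+Z)^2=-E_kf^2-Z^2$. Thus moving mass from coordinate $p$ to coordinate $1$ strictly decreases the criterion throughout a neighborhood. A minimizer in that neighborhood must have $\widehat\alpha_p=\delta_n$. □

### B.2 Enlarging a Strict Problem

Start from a strict problem and call its cells *old*. Given $\eta,T>0$, put $\tau=Tn^{-\kappa}$. We add to $\mathcal X_1$ some of the following cells, each of weight one. The other proposals vanish on them.

| Cell | $q_1$ | $q_p$ | $\pi$ |
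|---|---|---|---|
| Hidden | $\rho$ | $\tau$ | $b'\tau+y\rho$ |
| Spike | $\rho$ | $0$ | $\sqrt{\rho\Delta}$ |
| Lure | $1/n$ | $(1+U)/n$ | $\{b(1+U)+Y\}/n$ |

There are three variants.

(A) For $p=2$ and $\kappa=1/3$, add the hidden cell. Take either $b'=b$ or $b'=b+\eta\sqrt\tau$.

(B) For $p\ge3$ and $\kappa=1/2$, add the hidden and spike cells. Take either $(b',\Delta)=(b,0)$ or $(b',\Delta)=(b_\eta,\eta)$, where $b_\eta$ minimizes
$$
\Psi_\eta(c)=\{s_1(c)^2+\eta\}^{1/2}+\sum_{1<k<p}s_k(c).
$$

(C) For $p=2$ and $\kappa=2/5$, add the hidden and lure cells. Put $u=q_2/q_1-1$ and $K=1+4E_1u^2$, computed in the old problem. Take $b'=b$, $U=K/\tau$, and $Y=\eta\sqrt{n\tau}$.

The values of $q$ and $\pi$ on old cells are kept. Their weights are multiplied by $1+O(\tau)$ to restore $\int q_k=1$. By linear independence, this can be done linearly in the added proposal masses. The two choices in (A) or (B) have the same proposals and weights.

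**Lemma 5.** Fix $\eta$ sufficiently small, depending only on the old problem. For every $T$, all large $n$, and then all sufficiently small $\rho$, there is a $y$, bounded as $\rho\to0$, for which the enlarged problem is strict. The integrals $Z$ of the two choices differ by
$$
\eta T^{3/2}n^{-1/2}+O(\sqrt\rho)\ \text{ in (A)},\qquad |b_\eta-b|Tn^{-1/2}+O(\sqrt\rho)\ \text{ in (B)},
$$
and $b_\eta\ne b$.

*Proof.* First let $\rho\to0$ with $y$ fixed. In this limit, the hidden cell affects expectations under $q_p$, but not the standardization under $q_1$. The spike only adds $\Delta$ to $s_1^2$.

Let $\Gamma$ be the contribution to $E_pg_{b'}$ from all cells other than the hidden one. We can choose $y$ so that $g_{b'}=-\Gamma/\tau$ on the hidden cell. This makes $E_pg_{b'}=0$. The hidden cell then contributes $\Gamma^2/\tau$ to $E_pg_{b'}^2$ and $-\Gamma$ to $E_p[g_{b'}1_{\mathcal X_1}]$. We check that these contributions are small.

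In (A), smoothness in $b'$ and the weights gives $|\Gamma|\le C(\eta\sqrt\tau+\tau)$. Hence $\Gamma^2/\tau\le C'\eta^2+o(1)$.

In (B), differentiation gives $s_k'(c)=-E_p[g_c1_{\mathcal X_k}]$. Each $s_k$ is the square root of a positive quadratic, and so is convex. By (B.1), $s_1'(b)\ne0$, so $s_1$ is strictly convex and coercive. Since $\Psi_0'(b)=0$, it follows that $b_\eta\to b$ as $\eta\to0$. Also,
$$
\Psi_\eta'(b)=s_1'(b)\left[\frac{s_1(b)}{\{s_1(b)^2+\eta\}^{1/2}}-1\right]\ne0,
$$
so $b_\eta\ne b$. For either choice in (B), $\Gamma=-\Psi_\Delta'(b')=0$ before reweighting. After reweighting, $\Gamma=O(\tau)$.

In (C), we have $n\tau^2\to\infty$, so the lure has $q_2$-mass $o(\tau)$. It changes $\mu_1$ and $s_1$ by $O(\tau)$. It contributes $O\{(n\tau)^{-1/2}\}=o(\sqrt\tau)$ to $\Gamma$, and $K\eta^2/s_1(b)^2+o(1)$ to $E_2g_b^2$. Thus $\Gamma^2/\tau\to0$.

In every case, the strict inequalities in (B.1) survive for small $\eta$ and large $n$. At $\rho=0$, the quantity $E_pg_{b'}$ is affine in $y$ with positive slope. By the intermediate value theorem, it has a nearby root for small $\rho>0$, and the inequalities persist there. The new values of $\pi$ are nonnegative because $b'>0$. The differences in $Z$ can be read from the table. □

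### B.3 Iteration

Define the *size* of an enlargement as the largest total variation change in the measures $q_k\nu$, $\pi\nu$, and $(\pi^2/\bar q)\nu$. As $n\to\infty$, with $\rho$ sufficiently small for each $n$, the size is at most $p\eta+o(1)$. The change in the proposal measures is $O(\tau)$.

We enlarge repeatedly. At step $j$ we choose, in order, $\eta$, $T$, a budget $n=n_j$, and $\rho\le n_j^{-2}$. The budget is taken far along a subsequence on which the ratio in (3) tends to zero, so that $(n_0+n\delta_n)\tau$ is as small as we wish.

We make the steps so small that all those after step $j$ have total size at most $n_j^{-2}$, and that every cell weight has a positive limit. The limiting problem then satisfies (C1) and (C2). It retains the anchor cells, so it also satisfies (C4).

By Lemma 4 and the bound on the change in the proposals, $n_j$ can be chosen so that the following event has probability at least $1-1/j$ in the limiting problem:
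$$
\text{the pilot lies in the cells present before step }j,\quad\text{and}\quad\widehat\alpha_p=\delta_{n_j}. \tag{B.2}
$$
Here we use that the allocation depends only on function values at sampled cells, which the later steps do not change.

*Proof of Theorem 2.* Use variant (A) or (B), and keep both choices at each step. Before step $j$ there are $2^{j-1}$ targets with common proposals. Since these are finitely many, the parameters of step $j$ can be chosen to work for all of them. Choose $T$ so that the integrals of each pair of successors differ by at least $4j/\sqrt{n_j}$.

We obtain one set of proposals and a target $\pi_\omega$ for every binary sequence $\omega$. Let $\omega'$ differ from $\omega$ only in position $j$. The two targets agree on all cells present before step $j$, and their integrals differ by at least $2j/\sqrt{n_j}$.

On the event (B.2), the second stage takes at most $n_j\delta_{n_j}+1$ draws from $q_p$. The conditional probability that any second-stage draw falls outside those cells is at most
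$$
(n_j\delta_{n_j}+1)\tau+O(1/n_j),
$$
which we make tend to zero. Thus the experiments under $\pi_\omega$ and $\pi_{\omega'}$ can be coupled so that their data coincide with probability $1-o(1)$, uniformly in $\omega$.

For a given estimator, let
$$
a_j(\omega)=\Pr\nolimits_\omega(\sqrt{n_j}\,|\widehat Z-Z_\omega|\ge j).
$$
When the data coincide, the estimator errs by at least $j/\sqrt{n_j}$ for one of the two targets. Hence $a_j(\omega)+a_j(\omega')\ge1-o(1)$. Average over independent fair bits and apply the reverse Fatou inequality. This gives $E\limsup_ja_j(\omega)\ge1/2$, so some fixed $\omega$ satisfies (4). □

*Proof of Theorem 3.* Use variant (C). Consider one step, with $\eta$ and $T$ fixed and $n\to\infty$ along the chosen subsequence. Let $f$ and $\beta^*$ be those of the old problem, as in Lemma 4.

With probability tending to one, the following hold for both the pooled and unpooled samples. The hidden cell is not sampled. All but $o(n^{2/5})$ draws are second-stage draws from $q_1$. The remaining draws lie in old cells. The number $J$ of draws at the lure converges in law to a Poisson variable with mean one. We work on the event $J\ge1$.

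Write $\widehat\theta^Tq=q_1(1+tu)$, where $t$ is now a scalar and $u=U$ at the lure. Positivity at the lure gives $t>-\tau/K$. Let $W$ be the total weight at the lure, namely $P_n[1_{\rm lure}/(1+tu)]$. The score equation is
$$
WU+P_n\frac{u1_{\rm old}}{1+tu}=0. \tag{B.3}
$$

The function $u$ is bounded on old cells. The missing $q_2$-mass gives $P_nu1_{\rm old}=-\tau+o_P(\tau)$, because $\tau\gg n^{-1/2}$. The second term of (B.3) decreases in $t$, and at $t=-\tau/K$ it equals
$$
-\tau+\tau E_1u^2/K+o_P(\tau).
$$
Since $E_1u^2/K<1/4$, with probability tending to one we have
$$
W\ge\frac{\tau}{2U}=\frac{\tau^2}{2K}.
$$
If $t\ge0$, then $W=O_P(1/n)=o_P(\tau^2)$, which contradicts this bound. Hence $-\tau\le t<0$.

Subtract $\beta^{*T}q$ from $\pi$. The residual divided by $q_1$ equals $f$ on old cells and $Y-\mu_1(b)$ at the lure. Its integral over the new cells is $o(n^{-1/2})$, provided that $\rho$ is small enough. Therefore
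$$
\widehat Z_{\rm MLE}-Z=W\{Y-\mu_1(b)\}+P_n\frac{f1_{\rm old}}{1+tu}-\int_{\rm old}fq_1+o(n^{-1/2}).
$$

In the old problem $E_1fu=E_2f-E_1f=0$, so $P_nfu1_{\rm old}=O_P(n^{-1/2}+\tau)$. Expanding in $t$, and using $\tau^2=o(n^{-1/2})$, we obtain
$$
\sqrt n(\widehat Z_{\rm MLE}-Z)\ge\frac{\eta T^{5/2}}{2K}+\sqrt n\left(P_nf1_{\rm old}-\int_{\rm old}fq_1\right)+o_P(1).
$$
The middle term converges in law to $N(0,E_1f^2)$, which does not depend on $T$. Also $\Pr(J\ge1)\to1-e^{-1}>0.6$.

At step $j$, we can therefore choose $T$ and then $n_j$ so that each version of the estimator has error greater than $(j+1)/\sqrt{n_j}$ with probability at least $0.55$. Later steps change the law of the data by $O(1/n_j)$ in total variation, and change $Z$ by at most $n_j^{-2}$. The limiting problem satisfies (4). □

Corollary 1 follows by combining Theorems 1–3.
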